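# Pure Pixel Search for Hyperspectral Unmixing: The Exact Noise Threshold Is Attainable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies exact identification of pure pixels under bounded noise, when the number of endmembers is unknown and pure pixels may be repeated. Fu, Ma, Chan and Bioucas-Dias gave sufficient conditions for this task using self-dictionary sparse regression. We determine the best possible condition. Let $\alpha$ be the smallest distance from an endmember to the convex hull of the others, and let $d$ be the $\ell_1$ gap between pure and non-pure abundances. The critical noise level is $\alpha g(d)/4$ for an explicit piecewise quadratic function $g$; for $d\le1$ it equals $\alpha d(2-d)/8$. Below this level, a polynomial-time algorithm returns exactly one pure pixel per endmember. Above it, no algorithm can guarantee this, even if told the number of endmembers. The algorithm rests on a convex program that packs soft-margin separating hyperplanes. We also show that the number of endmembers alone has critical noise level $\alpha/8$, and can be computed in polynomial time at any fixed fraction of that level.

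## 1 Introduction

Hyperspectral unmixing (HU) decomposes the pixels of a hyperspectral image into the spectra of a few materials, called endmembers, and their proportions. If every material occupies some pixel on its own, HU reduces to locating these pure pixels. In machine learning, the same problem is known as separable non-negative matrix factorization [6].

The self-dictionary multiple measurement vector (SD-MMV) approach [2, 3] looks for the fewest pixels that represent the whole image, and so estimates the number of endmembers too. Fu, Ma, Chan and Bioucas-Dias [1] connected greedy SD-MMV to the successive projection algorithm (SPA). Building on [4], they proved exact recovery in noise with an unknown number of endmembers $N$. Their noise tolerance deteriorates with $\sqrt N$ and with the squared condition number. The latter factor cannot be removed from the underlying SPA error bound [5].

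Convex formulations [7, 8, 9, 10, 14] and robust vertex enumeration [11] offer other guarantees, some free of both factors. Combinatorial formulations are analyzed in [1, 13], and necessary conditions appear in [8, 12]. To our knowledge, these works leave open the exact noise level at which recovery becomes impossible, and whether an efficient algorithm can reach it. We answer both questions. The contributions are as follows.

1. We give a polynomial-time algorithm that recovers the pure pixels whenever the noise level is below $\alpha g(d)/4$ (Theorem 1). It needs neither $N$ nor linearly independent endmembers, and allows any number of repeated pure pixels.
2. For every $d\in(0,2)$, we prove that recovery is impossible above $\alpha g(d)/4$ (Theorem 2). The whole threshold curve is thus determined.
3. With $d$ capped at one, as in [1], we get arbitrarily close to the threshold knowing only the noise bound (Theorem 3).
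4. With no abundance gap at all, one convex program computes $N$ at any fixed fraction of the noise level $\alpha/8$, and the constant $1/8$ is optimal (Theorem 4).

The results are theoretical and worst-case. Our algorithms are considerably more expensive than SPA, and we report no experiments.

## 2 Background

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $e_k$ is the $k$th unit vector. We write $X_\Lambda$ for the columns of $X$ indexed by $\Lambda$, and $\operatorname{conv}X_\Lambda$ for their convex hull. Euclidean distance to a set is denoted by $\operatorname{dist}$, and is infinite for the empty set. Also, $t_+=\max\{t,0\}$.

### 2.2 Problem Setup

We use the linear mixing model
$$x[n]=As[n]+v[n],\qquad n=1,\dots,L. \tag{1}$$
Here $A=[a_1,\dots,a_N]\in\mathbb R^{M\times N}$ contains $N\ge2$ endmembers, each abundance vector satisfies $s[n]\ge0$ and $\mathbf 1^Ts[n]=1$, and $v[n]$ is noise. Let $X=[x[1],\dots,x[L]]$. We call $N$ the *model order*.

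**Definition 1.** An index $n$ is *pure for endmember $k$* if $s[n]=e_k$. An index set is *complete* if it consists of exactly one pure index for each endmember. We write a complete set as $\{n_1,\dots,n_N\}$, with $n_k$ pure for $k$.

**Assumption 1.** A complete set exists, and $\|v[n]\|\le\epsilon$ for all $n$, where $\epsilon>0$ is known.

Two quantities govern the problem. The first is the abundance gap of [1],
$$d(S)=\min_k\ \min_{n:\,s[n]\ne e_k}\|e_k-s[n]\|_1\in(0,2].$$
Since $\|e_k-s[n]\|_1=2(1-s_k[n])$, we have
$$s_k[n]\le1-d(S)/2\quad\text{unless $n$ is pure for $k$}. \tag{2}$$
The second is the Euclidean version of the robust simplicial parameter of [6],
$$\alpha(A)=\min_k\operatorname{dist}\big(a_k,\operatorname{conv}\{a_l:l\ne k\}\big).$$
If $A$ has full column rank, then $\alpha(A)\ge\sigma_{\min}(A)$, because $\|e_k-c\|\ge1$ whenever $c_k=0$. However, $\alpha(A)$ can be positive even when $N>M$.

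### 2.3 Self-Dictionary MMV and Existing Recovery Conditions

Call $\Lambda$ a *cover* if every pixel is within $2\epsilon$ of $\operatorname{conv}X_\Lambda$. The robust SD-MMV problem with tolerance $2\epsilon$ asks for a smallest cover.

**Fact 1** ([1], Theorems 2–4). *Suppose that Assumption 1 holds and that $A$ has full column rank. Every smallest cover is complete if $\epsilon<\sigma_{\min}(A)\min\{1,d(S)\}/8$. The greedy algorithm of [1] returns a complete set if*
$$\epsilon<\frac{\sigma_{\min}(A)\min\{1,d(S)\}}{4\sqrt N\,\eta(A)}, \tag{3}$$
*where $\eta(A)=O(\max_k\|a_k\|^2/\sigma_{\min}^2(A))$ is the SPA error constant of [4].*

Three other guarantees are closely related.

- Gillis and Luce [8, Theorem 2] obtain exact recovery at noise level $\kappa d(S)/30$ when pure pixels are not repeated. They use normalized data and the $\ell_1$ norm, and $\kappa$ is a conical analogue of $\alpha(A)$.
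- In the same setting, Pan, Leplat, Ng and Gillis [10, Theorem 3] allow $p$ pure pixels per endmember, with a tolerance of order $\kappa d(S)/p$.
- Awasthi, Kalantari and Zhang [11] tolerate Euclidean noise up to a quarter of the smallest distance from a vertex to the hull of all other noiseless points. Without repetitions, this distance is at least $\alpha(A)d(S)/2$.

The last result gives $\alpha(A)d(S)/8$, the best earlier Euclidean bound in these two parameters that we know of.

## 3 Backward Greedy Algorithm for SD-MMV

We start with two estimates. They are those behind [1, Lemmas 1 and 2], with $\alpha(A)$ in place of $\sigma_{\min}(A)$.

**Lemma 1.** *Suppose that Assumption 1 holds and $\alpha(A)>0$. There are unit vectors $f_1,\dots,f_N$ such that, for every complete set and all $k,n$,*
$$\Big\|x[n]-\sum_l s_l[n]\,x[n_l]\Big\|\le2\epsilon, \tag{4}$$
$$f_k^T(x[n_k]-x[n])\ \ge\ \alpha(A)(1-s_k[n])-\epsilon-f_k^Tv[n]\ \ge\ \alpha(A)(1-s_k[n])-2\epsilon. \tag{5}$$

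They suggest removing pixels one at a time.

> **Backward Pass with tolerance $\delta$:** Start with $\Gamma=\{1,\dots,L\}$. For $n=1,\dots,L$, delete $n$ from $\Gamma$ if $\operatorname{dist}(x[n],\operatorname{conv}X_{\Gamma\setminus\{n\}})\le\delta$.

**Lemma 2.** *Suppose that Assumption 1 holds and $0\le\delta<\alpha(A)d(S)/2-2\epsilon$. Then the survivors of the Backward Pass contain a complete set. Each survivor is more than $\delta$ away from the convex hull of the other survivors.*

Both lemmas are proved in Appendix A. For $\delta=2\epsilon$, (4) leaves no room for a survivor outside the complete set. Hence:

**Observation 1.** *Under Assumption 1, if $\epsilon<\alpha(A)d(S)/8$, the Backward Pass with tolerance $2\epsilon$ returns a complete set.*

This is essentially the noise level of [11], and we use it only as a baseline. Beyond it, the sole pure pixel of an endmember can lie within $2\epsilon$ of the hull of the other pixels. We therefore test the candidates jointly.

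## 4 Exact Recovery up to the Noise Threshold

### 4.1 A Packing Formulation

For $d\in(0,2)$, define
$$b=1-\frac d2,\qquad m=\Big\lfloor\frac1b\Big\rfloor,\qquad r=1-mb\in[0,b),\qquad g(d)=1-mb^2-r^2. \tag{6}$$
Thus $g(d)$ is the Gini impurity $1-\|s\|^2$ of the abundance vector $s=(b,\dots,b,r)$. Substituting $mb+r=1$ gives
$$g(d)=1-r-mb(b-r)=\frac d2+r(b-r),\qquad (m+1)r+m(b-r)=1. \tag{7}$$
With $g(0)=0$ and $g(2)=1$, the function $g$ is continuous. Between the breakpoints $d=2-2/m$, its derivative is $m(b-r)\in(0,1]$. So $g$ is strictly increasing and 1-Lipschitz. Moreover,
$$g(d)=\frac{d(2-d)}2\quad(d\le1),\qquad\qquad g(d)\le\frac{13}{24}\,d\quad(d\ge1). \tag{8}$$
For the inequality, note that $m\ge2$, so the last identity in (7) gives $r(b-r)\le1/(4m(m+1))\le1/24$.

We use $d$ as a tuning parameter, and set
$$\alpha_d=4\epsilon/g(d),\qquad\lambda=\alpha_d\,m(b-r)>0.$$

**Definition 2.** The parameter $d$ is *admissible* if $d<d(S)$ and $\alpha_d\le\alpha(A)$. Indices $n,i$ are *neighbors*, written $n\sim i$, if $\|x[n]-x[i]\|\le2\epsilon$.

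Every index is its own neighbor, and pure indices of the same endmember are neighbors. For an index set $\Gamma$, consider the following second-order cone program in $\xi_i,z_{ni}\in\mathbb R$ and $u_i\in\mathbb R^M$, where $i,n$ range over $\Gamma$:
$$
\begin{aligned}
\max\quad&\textstyle\sum_i\xi_i\\
\text{s.t.}\quad&\|u_i\|\le\xi_i,\quad z_{ni}\ge0,&&&&\text{(9a)}\\
&u_i^T(x[i]-x[n])\ge(2\epsilon+\lambda b)\,\xi_i-\lambda z_{ni}&&\text{if }n\not\sim i,&&\text{(9b)}\\
&z_{ni}\ge\xi_i&&\text{if }n\sim i,&&\text{(9c)}\\
&\textstyle\sum_iz_{ni}\le1.&&&&\text{(9d)}
\end{aligned}
$$

To receive weight $\xi_i$, pixel $i$ must present a hyperplane separating it from the other pixels. Any shortfall in the margin at pixel $n$ is charged to $n$, and each pixel can bear a total charge of one. The charge is the hinge loss of soft-margin classification [15].

The pixels of a complete set can bear $N$ units in all. Every unit of weight costs them at least one unit, and it costs strictly more if its owner has no neighbor among them. This yields the first lemma.

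**Lemma 3.** *Suppose that Assumption 1 holds, $d<d(S)$, and $\Gamma$ contains a complete set $\Lambda$. Let $\omega=(d(S)-d)/2$, and let $F$ be the set of indices in $\Gamma$ with no neighbor in $\Lambda$. Every feasible point of (9) satisfies*
$$\sum_{i\in\Gamma}\xi_i+\omega\sum_{i\in F}\xi_i\le N.$$

The second lemma shows that the true endmembers fit within the capacities. The function $g$ arises here.

**Lemma 4.** *Suppose that Assumption 1 holds and $d$ is admissible. If $d\ge1$, suppose also that no two distinct indices of $\Gamma$ are neighbors. For every complete $\Lambda\subseteq\Gamma$, Problem (9) has a feasible point in which $\xi$ is the indicator of $\Lambda$.*

The proofs are in Appendix B. Together, the lemmas say that the optimal value is $N$, and that optimal solutions use only neighbors of pure pixels.

### 4.2 Pure Pixel Search via the Packing Formulation

It remains to distinguish a pure pixel from a non-pure neighbor. For $d\ge1$, Euclidean geometry allows such pairs to be eliminated in advance.

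> **Screening Rule:** Run the Backward Pass with tolerance $8\epsilon/5$. Return an inclusion-maximal subset of the survivors in which no two distinct indices are neighbors.

**Lemma 5.** *If Assumption 1 holds and some $d\ge1$ is admissible, the output of the Screening Rule contains a complete set.*

For $d<1$, we compare neighbors afterwards. The test asks how much foreign material can be mixed into one pixel while still reproducing the other.

> **Selection Rule**, for an index set $K$ and a finite set $\mathcal T\subset(0,1)$: Split $K$ into connected components under $\sim$. For a component $C$, let $H=\operatorname{conv}X_{K\setminus C}$. For $i,j\in C$, let $\nu(i|j)$ be the number of $t\in\mathcal T$ such that
> $$\operatorname{dist}\big(x[i],\,(1-t)x[j]+tH\big)\le2\epsilon. \tag{10}$$
> Scan $C$, holding its first index initially. Replace the held index $j$ by the scanned index $i$ whenever $\nu(i|j)<\nu(j|i)$. Return the last index held in each component.

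**Lemma 6.** *Suppose that Assumption 1 holds, $d<1$ is admissible, and $d/2\in\mathcal T$. Let $K=K_1\cup\dots\cup K_N$. Suppose that each $K_k$ contains a pure index for $k$, and that every such index in $K_k$ is a neighbor of all members of $K_k$. Then the Selection Rule returns a complete set.*

Lemmas 5 and 6 are proved in Appendix C. The full procedure is as follows.

> **Algorithm 1.** Input: $X,\epsilon,d$.
> 1. If $d<1$, let $\Gamma=\{1,\dots,L\}$. Otherwise obtain $\Gamma$ from the Screening Rule.
> 2. Let $V$ be the optimal value of (9). Let $K$ be the set of indices $i$ with $\xi_i>0$ in some optimal solution.
> 3. If $d\ge1$, output $K$. Otherwise output the result of the Selection Rule for $K$ and $\mathcal T=\{d/2\}$.

**Theorem 1.** *Suppose that Assumption 1 holds and*
$$\epsilon<\frac{\alpha(A)\,g(d(S))}{4}. \tag{11}$$

1. *For every $d$ in the non-empty interval $[\,g^{-1}(4\epsilon/\alpha(A)),\,d(S))$, Algorithm 1 returns a complete set, and $V=N$.*
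2. *Suppose that $X,\epsilon$ are rational, and that rational bounds $0<\alpha_0\le\alpha(A)$ and $0<d_0\le d(S)$ with $\epsilon<\alpha_0g(d_0)/4$ are given. Then a complete set can be computed in time polynomial in the bit length of the input.*

The proof is given in Appendix D. Condition (11) removes the factor $\sqrt N\eta(A)$ from (3), and replaces $\sigma_{\min}(A)$ by the larger $\alpha(A)$. It is also weaker than the condition of Fact 1 for solving the combinatorial SD-MMV problem exactly. By (7), the tolerance strictly exceeds $\alpha(A)d(S)/8$ except at the values $d(S)=1,\frac43,\frac32,\dots$ and $2$. For $d(S)<1$, the ratio is $2-d(S)$.

### 4.3 Optimality of the Recovery Condition

No further improvement in these parameters is possible.

**Theorem 2.** *Let $\alpha>0$, $d\in(0,2)$ and $\epsilon>\alpha g(d)/4$. There are two instances of (1) with the same $X$ and the same model order $N=3(m+1)$ such that:*

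1. *both satisfy Assumption 1, with $\alpha(A)\ge\alpha$, $d(S)\ge d$, and non-negative, linearly independent endmembers;*
2. *no index set is complete for both.*

*Hence every algorithm, even one given $N,\alpha,d,\epsilon$, fails with probability at least $1/2$ on one of them.*

The construction is in Appendix E. It has two groups of pixels, each of which can be explained as noisy mixtures of the other group and some shared, distant endmembers.

### 4.4 Recovery without Knowledge of the Abundance Gap

The algorithm of [1] needs only $\epsilon$, whereas Algorithm 1 also needs an admissible $d$. In the range $d<1$, we can search for $d$. Call two index sets *matched* if some bijection between them maps each index to a neighbor.

> **Algorithm 2.** Input: $X$, $\epsilon$, and a slack $\zeta\in(0,1)$.
> 1. Let $D=\max_{i,n}\|x[i]-x[n]\|$. For each $j\ge1$ with $d_j=(1-\zeta)^j\ge4\epsilon/(D+2\epsilon)$, run Algorithm 1 with parameter $d_j$. Record its value $V_j$ and output $\Lambda_j$.
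> 2. Let $\hat N$ be the smallest size of a $\Lambda_j$ that is a cover.
> 3. In order of increasing $d_j$, keep $\Lambda_j$ if it is a cover, $|\Lambda_j|=V_j=\hat N$, and it is matched with every set kept so far.
> 4. Apply the Selection Rule to the union of the kept sets, with $\mathcal T$ consisting of all the numbers $d_j/2$.

**Theorem 3.** *Let $\bar d=\min\{1,d(S)\}$. Suppose that Assumption 1 holds and*
$$\epsilon\le(1-\zeta)\,\frac{\alpha(A)\,\bar d\,(2-\bar d)}8.$$
*Then Algorithm 2, with its convex programs solved exactly, returns a complete set. It calls Algorithm 1 at most $\zeta^{-1}\ln\frac{D+2\epsilon}{4\epsilon}$ times.*

See Appendix F for the proof.

When $d(S)$ is very small, exact recovery is out of reach, but the model order may still be identifiable. In [1, Corollaries 1 and 2], it is found by solving SD-MMV exactly when $\epsilon<\sigma_{\min}(A)/8$, or greedily at a further loss of order $\sqrt N\eta(A)$. The gap-free guarantee of [6] requires noise quadratic in the simplicial parameter, and those of [8, 9, 12] lose a factor of $N$.

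A strengthened packing avoids these losses. Fix an integer $q\ge2$ and let $\mu=4\epsilon/(q-1)$. With $i,n$ ranging over all pixels, and $B$ over all index sets of size less than $q$, consider
$$
\begin{aligned}
\max_{\xi,z,\rho,u}\quad&\textstyle\sum_i\xi_i\\
\text{s.t.}\quad&z_{ni}\ge0,\qquad\textstyle\sum_iz_{ni}\le1,\qquad\|u_{iB}\|\le\rho_{iB},\\
&0\le\xi_i\le\rho_{iB}+\textstyle\sum_{n\in B}z_{ni},\\
&u_{iB}^T(x[i]-x[n])\ge(2\epsilon+\mu)\rho_{iB}-q\mu\,z_{ni}\,\mathbb 1_{\{n\notin B\}}.
\end{aligned} \tag{12}
$$
This program has $O(L^q(L+M))$ variables and constraints. The idea of imposing a residual requirement for each set $B$ comes from knapsack-cover inequalities [16].

**Theorem 4.**

1. *If Assumption 1 holds and $\epsilon\le(1-1/q)\,\alpha(A)/8$, the optimal value of (12) is exactly $N$.*
2. *If $\epsilon>\alpha/8>0$, there are two instances with the same $X$ and model orders $4$ and $5$. Both satisfy Assumption 1, with $\alpha(A)\ge\alpha$ and non-negative, linearly independent endmembers.*

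The proof is in Appendix G.

## 5 Conclusion

We have shown that the worst-case noise threshold for exact pure pixel identification is $\alpha g(d)/4$, and that recovery takes polynomial time everywhere below it. For the model order alone, the threshold is $\alpha/8$.

Three questions remain open. We have not treated equality in either threshold. For $d(S)>1$, reaching the threshold requires an admissible parameter; without one, Observation 1 comes within a factor of $13/12$, by (8). Finally, we do not know whether the threshold can be reached at a cost comparable to that of SPA.

## Appendix

### A. Proof of Lemmas 1 and 2

The vector in (4) equals $v[n]-\sum_ls_l[n]v[n_l]$, whose norm is at most $2\epsilon$.

Let $f_k$ be the unit vector pointing to $a_k$ from its projection onto $\operatorname{conv}\{a_l:l\ne k\}$. Then $f_k^T(a_k-a_l)\ge\alpha(A)$ for all $l\ne k$, so
$$f_k^T(a_k-As[n])\ge\alpha(A)(1-s_k[n]).$$
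Adding $f_k^T(v[n_k]-v[n])$ gives (5). This proves Lemma 1.

For Lemma 2, suppose that the pass examines the last remaining pure index of endmember $k$. By (2) and (5), its distance to the hull of the other remaining pixels is at least $\alpha(A)d(S)/2-2\epsilon>\delta$. It is therefore retained. The second claim holds because later deletions can only increase the distance at which a survivor was retained. ∎

### B. Proof of Lemmas 3 and 4

**Lemma 3.** Write $\Lambda=\{n_1,\dots,n_N\}$ and $Z_i=\sum_kz_{n_ki}$. By (9d), $\sum_iZ_i\le N$. If $i\notin F$, then (9c) gives $Z_i\ge\xi_i$.

Let $i\in F$. Then $i$ is not pure, so $s_k[i]\le b-\omega$ for all $k$ by (2). Constraint (9b) applies to every $n=n_k$. Average these constraints with weights $s_k[i]$, and use (4) and (9a):
$$2\epsilon\xi_i\ \ge\ u_i^T\Big(x[i]-\sum_ks_k[i]x[n_k]\Big)\ \ge\ (2\epsilon+\lambda b)\xi_i-\lambda(b-\omega)Z_i.$$
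Thus $b\xi_i\le(b-\omega)Z_i$. Since $(1+\omega)(b-\omega)\le b$, we obtain $Z_i\ge(1+\omega)\xi_i$. Summing over $i$ proves the lemma. ∎

**Lemma 4.** Set $\xi_i,u_i,z_{ni}$ to zero for $i\notin\Lambda$. Set $\xi_{n_k}=1$ and $u_{n_k}=f_k$. By admissibility, (5) holds with $\alpha_d$ in place of $\alpha(A)$. Multiplying the first identity of (7) by $\alpha_d$ gives
$$2\epsilon+\lambda b=\alpha_d(1-r)-2\epsilon. \tag{13}$$
We now choose the charges on each $n\in\Gamma$.

*Case 1: $n$ has no neighbor in $\Lambda$.* Then $n$ is not pure, so $s_k[n]\le b$ for all $k$. Put
$$z_{nn_k}=\frac{(s_k[n]-r)_+}{m(b-r)}.$$
By (13), the right side of (9b) for $i=n_k$ is $\alpha_d(1-\max\{r,s_k[n]\})-2\epsilon$. Hence (9b) follows from (5).

To check (9d), let $j$ be the number of entries of $s[n]$ that exceed $r$. If $j\le m$, then $\sum_k(s_k[n]-r)_+\le m(b-r)$. If $j\ge m+1$, the sum is at most $1-(m+1)r$, which equals $m(b-r)$ by (7). So (9d) holds.

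*Case 2: $n\sim n_k$ for some $k$.* Put $z_{nn_k}=1$, and $z_{nn_l}=0$ for $l\ne k$. It suffices to prove
$$f_l^T(x[n_l]-x[n])\ge\alpha_d(1-r)-2\epsilon\qquad(l\ne k). \tag{14}$$
Indeed, the right side exceeds $2\epsilon$ by (13), so (14) gives both $n\not\sim n_l$ and (9b).

If $n=n_k$, then (14) follows from (5). Otherwise $\Gamma$ contains distinct neighbors, so $d<1$. Then $m=1$, $g(d)=2br$, and $\alpha_dr=2\epsilon/b>2\epsilon$. By (5) and $n\sim n_k$, the left side of (14) is at least $\alpha_d-4\epsilon$, which exceeds the right side. ∎

### C. Proof of Lemmas 5 and 6

**Lemma 5.** By admissibility and (8),
$$\alpha(A)\,d(S)/2\ \ge\ 2\epsilon d/g(d)\ \ge\ 48\epsilon/13\ >\ 3.6\epsilon. \tag{15}$$
Hence Lemma 2 applies with $\delta=1.6\epsilon$.

*Step 1: No non-pure survivor is a neighbor of a pure survivor.* Suppose that $i$ is a non-pure survivor and $i\sim n_k$, where $n_k$ is a pure survivor. Extend $n_k$ to a complete set of survivors. By Lemma 2, some unit vector $u$ satisfies
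$$u^T(x[i]-x[n_l])>1.6\epsilon\quad\text{for all }l. \tag{16}$$
Averaging with weights $s_l[i]$ gives $u^T(v[i]-\sum_ls_l[i]v[n_l])>1.6\epsilon$. Thus $u^Tv[i]>0.6\epsilon$.

On the other hand, (2), (5) and (15) give
$$2\epsilon\ \ge\ f_k^T(x[n_k]-x[i])\ >\ 2.6\epsilon-f_k^Tv[i]\ \ge\ 1.6\epsilon. \tag{17}$$
In particular, $f_k^Tv[i]>0.6\epsilon$. Therefore $(f_k+u)^Tv[i]>1.2\epsilon$, and so $\|f_k+u\|>1.2$.

From (16) and (17), $(f_k-u)^T(x[n_k]-x[i])>3.2\epsilon$, and so $\|f_k-u\|>1.6$. Since $1.2^2+1.6^2=4$, these bounds contradict the parallelogram law $\|f_k+u\|^2+\|f_k-u\|^2=4$.

*Step 2: Every endmember stays represented.* By maximality, each pure survivor has a neighbor in the output, and that neighbor is pure by Step 1. Pure pixels of different endmembers are at distance at least $\alpha(A)-2\epsilon$. This exceeds $2\epsilon$, because $g(d)<1$. So the neighbor is pure for the same endmember. ∎

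**Lemma 6.** Here $r=d/2$, $b=1-r$, and $\alpha(A)\ge\alpha_d=2\epsilon/(br)>8\epsilon$.

*Step 1: The components.* Let $i\in K_k$ be pure for $k$. Every $n\in K_l$ with $l\ne k$ is a neighbor of a pure index for $l$. Hence (5) gives
$$f_k^T(x[i]-x[n])\ge\alpha_d-4\epsilon>4\epsilon. \tag{18}$$
All members of $K_k$ are neighbors of $i$, so none is a neighbor of $n$. Thus $K_1,\dots,K_N$ are exactly the components. Also, by (5), $K_k$ contains no pure index of another endmember.

*Step 2: The comparisons.* Let $j\in K_k$ be non-pure, and let $H=\operatorname{conv}X_{K\setminus K_k}$. Denote by $I(i|j)$ the set of all $t\in[0,1]$ satisfying (10). The set $\{(t,th):0\le t\le1,\ h\in H\}$ is convex, so $I(i|j)$ and $I(j|i)$ are intervals. Both contain $0$, because $i\sim j$.

Apply (4) to $x[j]$, using a complete subset of $K$ that contains $i$. This shows that $1-s_k[j]\in I(j|i)$. Since $1-s_k[j]\ge r$, we get $[0,r]\subseteq I(j|i)$.

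In the other direction, (5) and (18) give, for every $h\in H$,
$$f_k^T\big(x[i]-b\,x[j]-rh\big)\ \ge\ b(\alpha_dr-2\epsilon)+r(\alpha_d-4\epsilon)\ =\ 2\epsilon\Big(\frac1{1-r}-r\Big)\ >\ 2\epsilon.$$
Thus $I(i|j)\subseteq[0,r)$. As $r\in\mathcal T$, it follows that $\nu(i|j)<\nu(j|i)$.

A pure index therefore always replaces a non-pure one, and is never replaced by a non-pure one. Each scan ends at a pure index. ∎

### D. Proof of Theorem 1

*Step 1: The packing.* The interval in the theorem is the set of admissible parameters. It is non-empty by (11). The set $\Gamma$ contains a complete set, by Lemma 5 when $d\ge1$ and trivially otherwise. Lemmas 3 and 4 then give $V=N$, together with two properties:

- (P1) $K$ contains every pure index in $\Gamma$.
- (P2) Every $i\in K$ has a neighbor in every complete subset of $\Gamma$.

*Step 2: The output.* If $d\ge1$, the only neighbor of $i$ in $\Gamma$ is $i$ itself. So (P1) and (P2) imply that $K$ is complete.

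Let $d<1$, and let $K_k$ consist of those $i\in K$ that are neighbors of *all* pure indices for $k$. By (P1), $K_k$ contains these pure indices. If some $i\in K$ belonged to no $K_k$, we could choose for each $k$ a pure index that is not a neighbor of $i$. This would contradict (P2). Hence $K=\bigcup_kK_k$, and Lemma 6 proves part 1.

*Step 3: Finite precision.* Put $2\omega_0=g(d_0)-4\epsilon/\alpha_0>0$ and $d=d_0-2\omega_0$. Since $g$ is 1-Lipschitz and $g(0)=0$, we have $d>0$ and $g(d)\ge4\epsilon/\alpha_0$. So $d$ is admissible, and $\omega\ge\omega_0$ in Lemma 3. All parameters of (9) are rationals of polynomial bit length.

Let $V^{(i)}$ be the optimal value of (9) after $\omega_0\xi_i$ is added to the objective. If $i$ is pure, Lemma 4 gives $V^{(i)}\ge V+\omega_0$. If $i$ has no neighbor in some complete subset of $\Gamma$, Lemma 3 gives $V^{(i)}\le V$.

Compute these values to within $\omega_0/8$, and put $i$ in $K$ when the computed difference $V^{(i)}-V$ exceeds $\omega_0/2$. This set satisfies (P1) and (P2), which are all that Step 2 uses.

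*Step 4: Running time.* We use two standard results.

- Suppose that a convex body has a polynomial-time membership test and known inner and outer balls. Then the maximum of a linear function over it can be approximated to additive error $\tau$ in time polynomial in the input length and $\log(1/\tau)$ [17, Section 4.3].
- Convex quadratic programs with rational data can be solved exactly in polynomial time [18].

All coordinates of a feasible point of (9) lie in $[-1,1]$, and membership can be tested exactly. The point
$$u_i=0,\qquad z_{ni}=\frac1{2L},\qquad\xi_i=\frac1{4L}\min\Big\{1,\frac{\lambda}{2\epsilon+\lambda b}\Big\}$$
satisfies every constraint strictly, with rational slack of polynomial bit length. It is thus the center of an inner ball whose radius has polynomial bit length, and the first result applies. The Screening and Selection Rules need pairwise distances and $O(L)$ convex quadratic programs. Part 2 follows. ∎

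### E. Proof of Theorem 2

We give a general construction, which also serves for Theorem 4. Let $T\in\mathbb R^{p'\times p}$ and $T'\in\mathbb R^{p\times p'}$ be non-negative matrices whose columns sum to one. Suppose that all diagonal entries of $T'T$ and $TT'$ are at least $1-\gamma$, where $\gamma\alpha<4\epsilon$.

*Step 1: The data.* Choose $\beta>\alpha$ and $\epsilon_0\in(0,\epsilon)$ with $\gamma\beta<4\epsilon_0$. Every sufficiently small $\theta\in(0,1)$ satisfies
$$\epsilon_0+\theta\alpha\le\epsilon,\qquad\beta\big[1-(1-\theta)^2(1-\gamma)\big]\le(4-2\theta)\epsilon_0. \tag{19}$$
Let $M=2(p+p')+2$. Name the first $M-1$ standard basis vectors $w,y_k,o_k,y'_j,o'_j$, for $k\le p$ and $j\le p'$. For a large $R>0$, put $a_k=Ry_k$, $a'_j=Ry'_j$, and
$$h_k=\frac1\theta\Big(a_k-(1-\theta)\sum_jT_{jk}a'_j-2\epsilon_0w\Big)+\alpha o_k,$$
$$h'_j=\frac1\theta\Big(a'_j-(1-\theta)\sum_kT'_{kj}a_k-2\epsilon_0w\Big)+\alpha o'_j.$$
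The pixels are all the vectors $a_k-\epsilon_0w$, $\ a'_j-\epsilon_0w$, $\ h_k$ and $h'_j$.

*Step 2: Two explanations.* In the first instance, the endmembers are the $a_k$, $h_k$ and $h'_j$. The pixels $a_k-\epsilon_0w$, $h_k$ and $h'_j$ are pure. The remaining pixels are non-pure:
$$a'_j-\epsilon_0w=(1-\theta)\sum_kT'_{kj}a_k+\theta h'_j+(\epsilon_0w-\theta\alpha o'_j). \tag{20}$$
The last term has norm at most $\epsilon$ by (19), so Assumption 1 holds.

The second instance exchanges primed and unprimed symbols. The model orders are $2p+p'$ and $p+2p'$. Each instance has exactly one complete set, and these two sets differ. By symmetry, it suffices to check the remaining properties for the first instance.

*Step 3: Separation.* The vector $o_k$ separates $h_k$ from all other endmembers by $\alpha$. The vector $o'_j$ does the same for $h'_j$. For $a_k$, take
$$f=w+\frac1R\Big(\beta y_k+\sum_j\big[(1-\theta)\beta T'_{kj}+2\epsilon_0\big]y'_j\Big).$$
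Then $f^Ta_k=\beta$, $f^Ta_l=0$ for $l\ne k$, and $f^Th'_j=0$ for all $j$. Furthermore,
$$\theta f^Th_l=\beta\,\mathbb 1_{\{l=k\}}-(1-\theta)^2\beta\,(T'T)_{kl}-(4-2\theta)\epsilon_0\le0,$$
where the case $l=k$ uses (19). So $a_k$ is at least $\beta/\|f\|$ away from the hull of the other endmembers. Since $\|f\|\to1$ as $R\to\infty$, we have $\alpha(A)\ge\alpha$ for large $R$.

*Step 4: Independence and non-negativity.* In a linear relation among the endmembers, the coordinates $o_k,o'_j$ force the coefficients of $h_k,h'_j$ to vanish. The $a_k$ are orthogonal, so the relation is trivial.

Now add a large positive multiple of $\mathbf 1$ to every endmember and pixel. They become non-negative, while abundances, noise and distances are unchanged. In a relation among the shifted endmembers, the last coordinate forces the coefficients to sum to zero. It is then a relation among the unshifted endmembers, so independence is preserved.

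*Step 5: Choice of matrices.* Let $p=p'=m+1$. Let $T$ be the circulant matrix with first column $(b,\dots,b,r)^T$, and let $T'=T^T$. The diagonal entries of both products equal $mb^2+r^2$, so we may take $\gamma=g(d)$. If also $\theta\le b$, every abundance in (20) is at most $b$. Hence $d(S)\ge d$ in both instances. ∎

### F. Proof of Theorem 3

*Step 1: One run is correct.* Let $d_*$ be the largest number $(1-\zeta)^j$, $j\ge1$, that is below $\bar d$. Then $d_*\ge(1-\zeta)\bar d$. Since $g$ is increasing and concave on $[0,1]$,
$$d_*\ \ge\ g(d_*)\ \ge\ (1-\zeta)g(\bar d)\ \ge\ \frac{4\epsilon}{\alpha(A)}\ \ge\ \frac{4\epsilon}{D+2\epsilon}.$$
So $d_*$ is admissible and is tried. By Theorem 1, its value is $N$ and its output $\Lambda_*=\{n_1,\dots,n_N\}$ is complete. By (4), $\Lambda_*$ is a cover.

*Step 2: $\hat N=N$.* The hypothesis implies $\alpha(A)>8\epsilon$. By (5),
$$s_k[n]\le1/2\quad\Longrightarrow\quad f_k^T(x[n_k]-x[n])>2\epsilon. \tag{21}$$
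Thus every cover contains, for each $k$, an index $i_k$ with $s_k[i_k]>1/2$. These indices are distinct, so $\hat N=N$. A cover of size $N$ equals $\{i_1,\dots,i_N\}$. By (21), the only possible neighbor of $i_k$ in $\Lambda_*$ is $n_k$.

*Step 3: $\Lambda_*$ is kept.* A set $\Lambda_j$ kept earlier has $d_j<d_*<d(S)$ and $V_j=N$. Lemma 3, which does not require admissibility, shows that each of its members has a neighbor in $\Lambda_*$. By Step 2, it is matched with $\Lambda_*$. Hence $\Lambda_*$ is kept.

*Step 4: Selection.* The kept sets are pairwise matched. In particular, each is matched with $\Lambda_*$, so $i_k\sim n_k$ for all $k$. Suppose that $i_k\sim i'_l$ for members of two kept sets. Then
$$\|x[n_k]-x[n_l]\|\le6\epsilon<\alpha(A)-2\epsilon,$$
which forces $k=l$ by (5). Every matching therefore pairs $i_k$ with $i'_k$.

Let $K_k$ collect the indices $i_k$ of all kept sets. It contains $n_k$, and its members are pairwise neighbors. Lemma 6, applied with $d_*$, shows that the output is complete. The bound on the number of calls follows from $(1-\zeta)^j\le e^{-\zeta j}$. ∎

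### G. Proof of Theorem 4

Fix a complete set $\{n_1,\dots,n_N\}$.

*Step 1: The value is at most $N$.* Given $i$, take $B=\{n_k:s_k[i]>1/q\}$, which has fewer than $q$ elements. Average the last constraint of (12) over $n=n_k$ with weights $s_k[i]$. By (4),
$$2\epsilon\rho_{iB}\ge(2\epsilon+\mu)\rho_{iB}-q\mu\sum_{k:\,n_k\notin B}s_k[i]\,z_{n_ki}.$$
Hence $\rho_{iB}\le\sum_{k:\,n_k\notin B}z_{n_ki}$, and so $\xi_i\le\sum_kz_{n_ki}$. Summing over $i$ gives $\sum_i\xi_i\le N$.

*Step 2: The value is at least $N$.* The sets $G_k=\{n:s_k[n]>1/2\}$ are disjoint. For $i=n_k$, set $\xi_i=1$ and $z_{ni}=\mathbb 1_{\{n\in G_k\}}$. Set all variables belonging to other $i$ to zero.

For $i=n_k$, if $B$ meets $G_k$, take $\rho_{iB}=0$ and $u_{iB}=0$. All constraints for $(i,B)$ then hold. Otherwise take $\rho_{iB}=1$ and $u_{iB}=f_k$. For $n\notin G_k$, (5) and the noise bound give
$$f_k^T(x[n_k]-x[n])\ge\alpha(A)/2-2\epsilon\ge2\epsilon+\mu.$$
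For $n\in G_k$, we have $n\notin B$, and (5) gives
$$f_k^T(x[n_k]-x[n])\ge-2\epsilon=2\epsilon+\mu-q\mu.$$
The point is feasible and has value $N$. This proves part 1.

*Step 3: Impossibility.* Apply Steps 1–4 of Appendix E with $p=2$, $p'=1$, $T=[\,1\ \ 1\,]$, $T'=[\,\tfrac12\ \ \tfrac12\,]^T$ and $\gamma=1/2$. The requirement $\gamma\alpha<4\epsilon$ is $\epsilon>\alpha/8$, and the model orders are $5$ and $4$. ∎
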